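\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Error analysis of Smart MC transport coefficients for singular potentials and for large systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bias of transport coefficients computed on a torus with the Smart MC (Metropolis-adjusted Langevin) algorithm with time step $h$. We first treat, in fixed dimension, singular potentials whose derivatives are polynomially bounded by the energy and whose Gibbs measure satisfies a Poincar\'e inequality. The Einstein formula remains first order accurate. If the potential is smooth away from its singularities, we expand the bias up to $O(h^{5/2})$, with explicit leading terms. For Lennard-Jones or repulsive Coulomb interactions, the error of the Green--Kubo formula is instead at least $e^{c/h}$, and a suitable truncation in time restores the first order. We next treat smooth potentials satisfying locality and mixing bounds, which hold uniformly in the dimension $n$ for weakly coupled particles. Once time is multiplied by the acceptance rate, the error is $O(h)$ uniformly in $n$, for $h\le cn^{-1/4}$ (Einstein) and $h\le cn^{-1/3}$ (Green--Kubo).
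\end{abstract}

\maketitle

Transport coefficients are obtained in molecular simulation from very long trajectories of a discretized dynamics. They carry a bias due to the time step, which finite time error estimates do not control. For Brownian dynamics, a popular discretization is the Smart MC algorithm \cite{RDF,RT}, in which each Euler step undergoes a Metropolis test. The test is mainly there to stabilize simulations with singular forces. Its drawback is that rejections become frequent when the system is large.

Our purpose is to determine the bias in each of these two situations. Earlier works provide (i) first order error bounds for the Green--Kubo and Einstein formulas, due to Fathi, Homman and Stoltz \cite[Theorems 2 and 3]{FHS}; (ii) second order bounds for modified proposals combined with the Barker rule \cite{FS}; (iii) first order bounds on asymptotic variances on $\R^n$ for Lipschitz forces \cite{BDMMR}. See \cite{Review} for a recent review. These results concern smooth potentials in fixed dimension, and rely on geometric ergodicity, uniformly in the time step. Singular potentials are studied in \cite{FHS} by simulation only. In high dimension, diffusion limits \cite{RR,PST} show that the chain is slowed down by its acceptance rate, but they are statements on finite time intervals.

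We improve on the estimates of \cite{FHS} in two directions, without changing the algorithm.
\begin{enumerate}
\item For a class of singular potentials containing the solvated ion model of \cite{FHS}, and a fixed number of particles, we prove that the Einstein formula is first order accurate. For potentials which are smooth away from their singularities, an expansion of the bias shows that this order is sharp, and that extrapolation gives the order $5/2$. The Green--Kubo estimate of \cite{FHS} fails for repulsive pair interactions unless the sum over times is truncated.
\item For smooth potentials satisfying locality and mixing bounds, we prove first order estimates with constants independent of the dimension $n$, after multiplying time by the acceptance rate as proposed by Heyes and Bra\'nka \cite{HB}. They hold for $h\le cn^{-1/4}$ (Einstein) and $h\le cn^{-1/3}$ (Green--Kubo). It is observed in \cite[Section 4]{FHS} that this rescaling cannot raise the order. We show that it removes the dependence on the system size.
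\end{enumerate}

Section~\ref{sec:model} presents the model and the assumptions. The error estimates are stated in Section~\ref{sec:results} and applied to examples in Section~\ref{sec:examples}. Section~\ref{sec:open} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{The model and its discretization}\label{sec:model}

\subsection{Brownian dynamics}

We consider $N$ particles in dimension $d$, set $n=dN$ and $\cM=(L\T)^n$, and absorb the inverse temperature into the potential $V$. The dynamics, its generator and its invariant measure are
\[
dq_t=-\nabla V(q_t)\,dt+\sqrt2\,dW_t,\qquad \cL=\Delta-\nabla V\cdot\nabla,\qquad \mu(dq)=Z^{-1}e^{-V(q)}dq .
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the scalar product of $L^2(\mu)$ and the norm of $L^p(\mu)$. Matrices carry the Frobenius norm. A function is \emph{centered} if its $\mu$-average is zero.

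Our first assumption allows for singularities.

\medskip\noindent\textbf{Assumption (S).} The potential is finite exactly on an open set $\Omega\subset\cM$. It satisfies $V\ge1$, has compact sublevel sets, and is locally $C^{1,1}$ on $\Omega$, with $|\nabla V|+|\nabla^2V|\le CV^m$ for some $C,m$. Moreover $\Var_\mu f\le C\|\nabla f\|_2^2$ for $f\in H^1(\mu)$.

We say that \textbf{(S$_\infty$)} holds if in addition $V\in C^\infty(\Omega)$ and $|D^kV|\le C_kV^{m_k}$ for all $k$.

\medskip
Here $H^1(\mu)$ consists of the $f\in H^1_{\rm loc}(\Omega)$ with $f,\nabla f\in L^2(\mu)$. Cutting off with functions of $V/H$, $H\to\infty$, shows that $C_c^\infty(\Omega)$ is dense in this space, and justifies the integrations by parts below. In particular the Dirichlet form is recurrent, so that the stationary dynamics never leaves $\Omega$ \cite[Section 1.6]{FOT}. We denote by $\cH^k$, $k\le\infty$, the space of functions on $\Omega$ whose derivatives of order at most $k$ belong to $L^p(\mu)$ for all $p<\infty$.

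Our second assumption concerns smooth potentials and keeps track of the dimension. It uses seminorms which are customary for spin systems \cite{SZ}:
\[
|f|_k=\sum_{i_1,\dots,i_k=1}^n\|\partial_{i_1}\cdots\partial_{i_k}f\|_\infty,\qquad
\tn f_m=\sum_{k=1}^m|f|_k,\qquad [V]_k=\max_i|\partial_iV|_{k-1},
\]
with $|f|_0=\|f\|_\infty$.

\medskip\noindent\textbf{Assumption (U$_K$).} The potential is smooth, $[V]_k\le K$ for $1\le k\le5$, and $\tn f_m\le K\tn{\cL f}_m$ for $m\in\{1,4\}$ and all $f\in C^\infty(\cM)$.

\medskip
By elliptic regularity, every smooth potential satisfies (U$_K$) for some $K$. Section~\ref{sec:weak} gives systems for which $K$ does not depend on $N$.

\subsection{Transport coefficients}

For a centered observable $\psi$, let $\chi_\psi$ be the centered solution of $-\cL\chi_\psi=\psi$. With $q_0\sim\mu$, the Green--Kubo integral is
\[
S(\psi)=\int_0^\infty\E[\psi(q_t)\psi(q_0)]\,dt=\langle\psi,\chi_\psi\rangle=\cE(\chi_\psi),\qquad \cE(u)=\int|\nabla u|^2d\mu .
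\]
Cross correlations follow by polarization, since all the processes we consider are reversible.

A function on $\R^n$ has \emph{slope} $F\in\R^n$ if it equals $F\cdot q+f(q)$ with $f$ periodic and in $L^2(\mu)$. The function $u_F=F\cdot q-\chi_{F\cdot\nabla V}$ has slope $F$ and satisfies $\cL u_F=0$. Let $Q_t$ be the lift of $q_t$ to $\R^n$. It\^o's formula for $u_F(Q_t)$ gives
\[
D(F):=\lim_{t\to\infty}\frac{\E\,(F\cdot(Q_t-Q_0))^2}{2t}=\cE(u_F)=|F|^2-S(F\cdot\nabla V).
\]
Under (S), the regularity needed for this is provided by Lemma~\ref{lem:expS}. The diffusion tensor of \cite{FHS} is the matrix of the quadratic form $2D$, and the self-diffusion constant is $\cD=n^{-1}\sum_iD(e_i)$.

\subsection{Numerical approximation}

Given $q$ and a standard Gaussian vector $G$, Smart MC proposes $y=q+z$, where $z=\sqrt{2h}\,G-h\nabla V(q)$. Let $T(q,y)$ be the density of $y$ on $\R^n$. The proposal is accepted with probability $R=\min(1,e^{-\alpha})$, where $e^{-\alpha}=e^{V(q)-V(y)}T(y,q)/T(q,y)$, that is
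\begin{equation}\label{eq:alpha}
\alpha=V(y)-V(q)-\tfrac12z\cdot\big(\nabla V(q)+\nabla V(y)\big)+\tfrac h4\big(|\nabla V(y)|^2-|\nabla V(q)|^2\big).
\end{equation}
Proposals with $V(y)=\infty$ are rejected. We write $\E_G$ for the average over $G$, and $\E$ when $q\sim\mu$ is averaged as well. The local and mean acceptance rates are
\[
a(q)=\E_GR,\qquad \theta=\int a\,d\mu .
\]
Let $(q^k)$ be the stationary chain, $P$ its transition operator and $(Q^k)$ its lift to $\R^n$. The discrete Green--Kubo sums and Einstein coefficient are
\[
S_h^M(\psi)=h\sum_{k=0}^{M-1}\langle\psi,P^k\psi\rangle,\qquad S_h(\psi)=\lim_{M\to\infty}S_h^M(\psi),
\]
\[
D_h(F)=\lim_{M\to\infty}\frac{\E\,(F\cdot(Q^M-Q^0))^2}{2Mh}.
\]
The two approximations of $\cD$ studied in \cite{FHS} are
\[
\cD_h^{\rm GK}=1-\frac1n\sum_iS_h(\partial_iV),\qquad \cD_h^{\rm Einstein}=\frac1n\sum_iD_h(e_i).
\]

\section{A priori estimates on the bias}\label{sec:results}

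For a function $u$ with any slope, we set
\[
\delta u=u(q+z)-u(q),\qquad \cL_hu=\frac1h\E_G[R\,\delta u],\qquad \cE_h(u)=\frac1{2h}\E\big[R(\delta u)^2\big].
\]
On periodic functions, $\cL_h=(P-\mathrm{Id})/h$. Our starting point is a version of the classical variational formulas for reversible processes \cite{KV,DFGW}. It requires no rate of convergence to equilibrium.

\begin{lemma}\label{lem:var}
Assume {\rm(S)} or {\rm(U$_K$)}, and let $h>0$. For centered $\psi\in L^2(\mu)$, the limit $S_h(\psi)$ exists in $[0,\infty]$ and
\begin{equation}\label{eq:sup}
S_h(\psi)=\sup_{f\in L^2(\mu)}\big\{2\langle\psi,f\rangle-\cE_h(f)\big\}\ \ge\ \frac h2\int\frac{\psi^2}a\,d\mu .
\end{equation}
The limit $D_h(F)$ exists and is finite. For all $f\in L^2(\mu)$ and all $u$ with slope $F$,
\begin{align}
S_h(\psi)&=2\langle\psi,f\rangle-\cE_h(f)+S_h(\psi+\cL_hf),\label{eq:GKid}\\
D_h(F)&=\cE_h(u)-S_h(\cL_hu).\label{eq:Eid}
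\end{align}
\end{lemma}

The last terms in \eqref{eq:GKid} and \eqref{eq:Eid} are quadratic in the consistency error. In each setting we therefore need an expansion of $\cL_h$ and $\cE_h$, and an upper bound on $S_h$. The expansions involve
\[
\cE^1(u)=\int\Big(\tfrac12(\cL u)^2-|\nabla^2u|^2\Big)d\mu,\qquad
\xi(q,G)=-\tfrac1{12}D^3V(G^{\otimes3})+\tfrac14D^2V(\nabla V,G).
\]

\subsection{Error estimates for singular potentials}

In this subsection, $h$ is small enough and constants may depend on $V$, on $n$ and on the observables. We write $O(h^\infty)$ for a quantity which is $O(h^p)$ for all $p$.

\begin{lemma}\label{lem:expS}
{\rm(i)} Under {\rm(S)}, $\chi_\psi\in\cH^3$ for every centered $\psi\in\cH^1$. If the periodic part of $u$ is in $\cH^3$, then
\[
\|\cL_hu-\cL u\|_2=O(h^{1/2}),\qquad \cE_h(u)=\cE(u)+O(h).
\]
{\rm(ii)} Under {\rm(S$_\infty$)}, $\chi_\psi\in\cH^\infty$ for every centered $\psi\in\cH^\infty$. If the periodic part of $u$ is in $\cH^\infty$, then $\|\cL_hu-\cL u-h\mathcal Au\|_2=O(h^{3/2})$ for some centered $\mathcal Au\in\cH^\infty$, and, for some quadratic form $\cE^2$,
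\[
\cE_h(u)=\cE(u)+h\cE^1(u)-\sqrt2\,h^{3/2}\,\E\big[|\xi|(\nabla u\cdot G)^2\big]+h^2\cE^2(u)+O(h^{5/2}).
\]
\end{lemma}

Uniform geometric ergodicity can fail under (S). We replace it by a weak Poincar\'e inequality, in the sense of \cite{RW,ALPW}, with a negligible defect.

\begin{lemma}\label{lem:weak}
Under {\rm(S)}, there are $C_0>0$ and $0<s_h=O(h^\infty)$ such that
\begin{equation}\label{eq:wpi}
\Var_\mu f\le C_0\,\cE_h(f)+s_h\|f\|_4^2\qquad\text{for all }f\in L^4(\mu).
\end{equation}
Moreover, uniformly over functions $u$ with bounded slope and periodic part bounded in $L^4(\mu)$,
\begin{equation}\label{eq:resid}
S_h(\cL_hu)\le C\|\cL_hu\|_2^2+O(h^\infty).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:S}
Assume {\rm(S)}. There is $c_0>0$ such that, for every fixed $p>0$, every centered $\psi\in\cH^1$ and every $F\in\R^n$,
\[
S_h^M(\psi)=S(\psi)+O(h),\qquad D_h(F)=D(F)+O(h),
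\]
the first estimate being uniform over $c_0\log(1/h)\le Mh\le h^{-p}$. If {\rm(S$_\infty$)} holds and $\psi\in\cH^\infty$, then, for the same values of $M$,
\begin{equation}\label{eq:GKS}
S_h^M(\psi)=S(\psi)+h\int\Big(|\nabla^2\chi_\psi|^2-\tfrac12\psi^2\Big)d\mu+O(h^{3/2}),
\end{equation}
and there is a quadratic form $D^{(2)}$ such that
\begin{equation}\label{eq:ES}
\begin{aligned}
D_h(F)=D(F)&-h\int|\nabla^2u_F|^2d\mu-\sqrt2\,h^{3/2}\,\E\big[|\xi|(\nabla u_F\cdot G)^2\big]\\
&+h^2D^{(2)}(F)+O(h^{5/2}).
\end{aligned}
\end{equation}
\end{theorem}

Suppose that $\Omega$ is connected and contains almost every coordinate circle, as it does for smooth potentials and in Section~\ref{sec:ions}. Then $\nabla^2u_F=0$ forces the periodic part of $u_F$ to be constant, hence $F\cdot\nabla V=0$. Except in this trivial case, \eqref{eq:ES} shows that Smart MC underestimates the diffusion by an amount of order exactly $h$.

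Under (S$_\infty$), the expansion also allows Richardson extrapolation. Choose $w_0,\dots,w_3$ with $\sum_jw_j=1$ and $\sum_jw_j2^{-jk}=0$ for $k=2,3,4$. Then
\[
\sum_{j=0}^3w_jD_{h/4^j}(F)=D(F)+O(h^{5/2}).
\]
This order is higher than the one obtained in \cite{FS} for smooth potentials, at the price of four simulations. We make no claim on the statistical error.

\subsection{Error estimates uniform in the system size}

In this subsection, the constants $c,C,h^*>0$ depend only on $K$. Since $\theta$ need not be close to $1$, we normalize by the acceptance rates. We use the invariant measure $\pi=a\mu/\theta$ of the chain of accepted moves; see \cite{DL} for the relation between this chain and asymptotic variances.

\begin{lemma}\label{lem:expU}
Assume {\rm(U$_K$)} and $h\le h^*$. For every smooth $u$, with any slope,
\[
\Big\|\frac{\cL_hu}a-\cL u\Big\|_\infty\le Ch\,\tn u_4,\qquad
\Big|\frac{\cE_h(u)}\theta-\cE(u)-h\cE^1(u)\Big|\le Ch^{3/2}\,\tn u_4^2 .
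\]
\end{lemma}

\begin{lemma}\label{lem:gap}
Assume {\rm(U$_K$)} and $nh^4\le c$. For every centered $r\in L^2(\mu)$,
\[
S_h(r)\le C(1+nh^3)\int\frac{r^2}a\,d\mu .
\]
In addition, $\int(\theta/a-1)^2d\pi\le C(h^3+nh^4)$.
\end{lemma}

\begin{theorem}\label{thm:U}
Assume {\rm(U$_K$)} and $nh^4\le c$. For every smooth centered $\psi$ and every $F\in\R^n$,
\begin{align*}
\Big|\theta S_h(\psi)-S(\psi)+h\cE^1(\chi_\psi)\Big|&\le C\big(h^{3/2}+(1+nh^3)nh^4\big)\tn\psi_4^2,\\
\Big|\frac{D_h(F)}\theta-D(F)+h\int|\nabla^2u_F|^2d\mu\Big|&\le C\big(h^{3/2}+nh^5\big)\|F\|_{\ell^1}^2 .
\end{align*}
In particular,
\[
\big|\cD_h^{\rm Einstein}/\theta-\cD\big|\le Ch,
\]
and $|\theta S_h(\psi)-S(\psi)|\le Ch\tn\psi_4^2$ if moreover $nh^3\le1$.
\end{theorem}

For a fixed smooth potential, $\theta=1-O(h^{3/2})$. Theorem~\ref{thm:U} then gives back the first order bounds of \cite{FHS}.

\section{Illustration on some examples}\label{sec:examples}

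\subsection{A one-dimensional potential}

Take $V(q)=\cos(2\pi q)$ on $\T$, and let $I_0,I_1$ be the modified Bessel functions evaluated at $1$. Here $u_1'=e^V/I_0$ and $\cD=I_0^{-2}$. The coefficient of $h$ is $-4\pi^2I_1/I_0^3\approx-11.0$ for $\cD_h^{\rm Einstein}$, and $2\pi^2I_1/I_0-4\pi^2I_1/I_0^3\approx-2.2$ for $\cD_h^{\rm GK}$. This accounts for the smaller Green--Kubo error reported in \cite[Section 3.1]{FHS}.

\subsection{Lennard-Jones systems and solvated ions}\label{sec:ions}

Call a function $v$ on $(L\T)^d\setminus\{0\}$ \emph{repulsive} if it is locally $C^{1,1}$, smooth in a punctured neighborhood of $0$, and if, for some $b,s>0$ and all $k\ge0$,
\[
D^k\big(v(x)-b|x|^{-s}\big)=o(|x|^{-s-k})\qquad\text{as }x\to0 .
\]

\begin{proposition}\label{prop:LJ}
Let $d,N\ge2$ and $V=\sum_{i<j}v(q_i-q_j)+\sum_iv_0(q_i)$, where $v$ is even and repulsive, and $v_0$ is either repulsive or $C^{1,1}$.

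{\rm(i)} Up to an additive constant, $V$ satisfies {\rm(S)}. It satisfies {\rm(S$_\infty$)} if $v$ and $v_0$ are smooth away from their singularities.

{\rm(ii)} There is $c>0$ such that $-\infty\le\cD_h^{\rm GK}\le-e^{c/h}$ for all small $h$.
\end{proposition}

This covers periodic Lennard-Jones and repulsive Coulomb interactions. The model of \cite[Section 3.2]{FHS}, with its $C^{1,1}$ cut-offs, satisfies (S). The divergence in (ii) is caused by rare close encounters, at which the chain stays for an exponentially long time. By Theorem~\ref{thm:S}, it is not seen in sums truncated at times polynomial in $1/h$.

\subsection{Weakly coupled particles}\label{sec:weak}

\begin{proposition}\label{prop:weak}
Let $U\in C^\infty((L\T)^d)$ and $V=\sum_{l=1}^NU(q_l)+V_{\rm int}$, with $V_{\rm int}$ smooth.

{\rm(i)} There are $\kappa,K>0$, independent of $N$, such that {\rm(U$_K$)} holds whenever $[V_{\rm int}]_k\le\kappa$ for $1\le k\le5$.

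{\rm(ii)} Let $d=1$, $V_{\rm int}=0$, $U$ be nonconstant, and $h=\ell N^{-1/3}$ with $\ell>0$. Then $\cD_h^{\rm Einstein}/\cD$ tends to a limit in $(0,1)$ as $N\to\infty$.
\end{proposition}

Part (i) applies to $V_{\rm int}=\sum_{i<j}\gamma_{ij}w(q_i-q_j)$ with $w$ smooth, $\gamma$ symmetric and $\max_i\sum_j|\gamma_{ij}|$ small. This includes mean field and lattice couplings. Part (ii) shows that the factor $\theta$ cannot be left out of Theorem~\ref{thm:U}.

\section{Tracks for further work}\label{sec:open}

The two theorems do not combine. The constants in Theorem~\ref{thm:S} depend on $N$, and fluids at fixed density in growing boxes do not satisfy (U$_K$) with a fixed $K$. An estimate for a Lennard-Jones fluid in the thermodynamic limit is therefore not obtained here.

We also do not know whether the condition $nh^4\le c$ is needed for the Einstein formula. By \eqref{eq:Eid} and Lemma~\ref{lem:expU}, the upper bound on $D_h(F)/\theta$ holds for all $n$ and all $h\le h^*$.

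\section{Proofs of the results}\label{sec:proofs}

We write $\eps=\sqrt{2h}$ throughout. The bilinear forms associated with $\cE$ and $\cE_h$ are denoted by the same letters.

\subsection{Proof of Lemma~\ref{lem:var}}

The measure $e^{-V(q)}T(q,q+z)R\,dq\,dz$ on $\cM\times\R^n$ is invariant under $(q,z)\mapsto(q+z,-z)$. For periodic $f$ and $p\ge1$, this gives
\begin{equation}\label{eq:rev}
\cE_h(u,f)=-\langle\cL_hu,f\rangle,\qquad \E\big[R|\delta f|^p\big]\le2^p\int a|f|^pd\mu .
\end{equation}
In particular $\cL_hu$ is centered and $P$ is self-adjoint. Accepted moves have a positive density, so $Pf=-f$ implies $f(x)=-f(y)$ for almost all $(x,y)$, hence $f=0$.

Let $\sigma_\psi$ be the spectral measure of $\psi$ for $P$. By monotone convergence on $[0,1]$ and dominated convergence on $(-1,0]$, we have $S_h^M(\psi)\to h\int(1-x)^{-1}\sigma_\psi(dx)$. By the spectral theorem, this is the supremum in \eqref{eq:sup}. The lower bound follows from $\cE_h(f)\le(2/h)\int af^2d\mu$, on taking for $f$ truncations of $h\psi/(2a)$. Translating the variable in the supremum gives \eqref{eq:GKid}.

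Now let $u_0=F\cdot q$, $b=\cL_hu_0\in L^2(\mu)$ and $X_k=F\cdot(Q^{k+1}-Q^k)$. We have $\E[X_k|q^k]=hb(q^k)$ and, by the symmetry above, $\E[X_0|q^1]=-hb(q^1)$. Thus $\E[X_0X_k]=-h^2\langle b,P^{k-1}b\rangle$ for $k\ge1$, and
\[
0\le\frac1{2Mh}\E\Big(\sum_{k<M}X_k\Big)^2=\cE_h(u_0)-\frac1M\sum_{j<M}S_h^j(b).
\]
Hence $S_h(b)<\infty$ and $D_h(F)=\cE_h(u_0)-S_h(b)$. Applying \eqref{eq:GKid} to $b$ and $f=u-u_0$ gives \eqref{eq:Eid}.

\subsection{Two Taylor expansions}

The following computations serve in both settings. Set $B=|\nabla V|^2/8$. When $V$ is smooth along $[q,q+z]$, the error formula of the trapezoidal rule turns \eqref{eq:alpha} into $\alpha=A(q,z)$, with
\begin{equation}\label{eq:A}
A(q,z)=\int_0^1\Big[-\frac{s(1-s)}2D^3V(q+sz)(z^{\otimes3})+\eps^2\nabla B(q+sz)\cdot z\Big]ds .
\end{equation}
Since $z=\eps G-\eps^2\nabla V/2$, the leading term is $\eps^3\xi$, as in \cite[Section 5.2]{FHS}.

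The Taylor expansion of $\delta u$ is $\sum_k\eps^kY_k$, where $Y_1=\nabla u\cdot G$ and
\[
Y_2=\tfrac12\big(D^2u(G,G)-\nabla V\cdot\nabla u\big),\qquad Y_3=\tfrac16D^3u(G^{\otimes3})-\tfrac12D^2u(G,\nabla V).
\]
The increment $z$ is invariant under $(\eps,G)\mapsto(-\eps,-G)$. In the expansions of $\alpha$ and $\delta u$, the coefficient of $\eps^k$ is therefore a polynomial in $G$ of parity $(-1)^k$. Gaussian moments give $\E_GY_1^2=|\nabla u|^2$, $\E_GY_2=\cL u/2$ and
\[
g_u:=\E_G\big[Y_2^2+2Y_1Y_3\big]=\tfrac12|\nabla^2u|^2+\tfrac14(\cL u)^2+\sum_i\partial_iu\,\cL\partial_iu .
\]
Integrating the last term by parts, we get
\begin{equation}\label{eq:gu}
\eps^2\int g_u\,d\mu=h\,\cE^1(u).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:expS}}

\emph{Regularity.} Let $\psi\in\cH^k$ be centered, with $k=1$ in case (i) and $k$ arbitrary in case (ii), and let $\chi=\chi_\psi$. The operator $f\mapsto e^{t\cL}f-\int f\,d\mu$ decays exponentially on $L^2(\mu)$ and has norm at most $2$ on $L^\infty$. By interpolation it decays exponentially on $L^p(\mu)$ for $2\le p<\infty$, so $\chi\in\cH^0$.

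Set $r=r(q)=cV(q)^{-m}$, with $c$ small and $m$ large, depending on $k$. The ball $B_r$ centered at $q$ lies in $\Omega$, and $|V-V(q)|\le1$ on it. After rescaling to the unit ball, the drift of $\cL$ is bounded in $W^{k,\infty}$, uniformly in $q$. Interior $L^p$ estimates \cite[Chapter 9]{GT} give
\[
\|\chi\|_{W^{k+2,p}(B_{r/2})}\le Cr^{-k-2}\big(\|\chi\|_{L^p(B_r)}+\|\psi\|_{W^{k,p}(B_r)}\big).
\]
We raise this to the power $p$ and integrate against $r(q)^{-n}\mu(dq)$. Both $r$ and $e^{-V}$ vary by bounded factors on each ball, and $V\in\cH^0$. The Fubini theorem and the H\"older inequality yield $\chi\in\cH^{k+2}$.

\emph{Localization.} Let $H=\log^2(1/h)$ and $\cG=\{V(q)\le H,\ |G|\le H\}$. The complement of $\cG$ has probability $O(h^\infty)$. By \eqref{eq:rev}, $\E[R|\delta u|^p]$ is bounded for every $p$. Hence this complement contributes $O(h^\infty)$ to $\cE_h(u)$, and to $\cL_hu$ in $L^2(\mu)$. The same is true for each Taylor coefficient.

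On $\cG$, we have $|z|\le\eps H^C\ll r(q)$. For fixed $G$ and $s\in[0,1]$, the map $q\mapsto q+sz$ is injective on $\{V\le H\}$: two points with the same image lie in a ball on which $h\nabla V$ is $\frac12$-Lipschitz. This map has Jacobian at least $2^{-n}$ and changes $V$ by at most $1$. Consequently,
\begin{equation}\label{eq:segment}
\E\big[\ind_\cG\,\phi(q+sz)\big]\le C\int\phi\,d\mu\qquad\text{for }\phi\ge0 .
\end{equation}
In the rest of this proof, a random variable is $O(\eps^k)$ if its restriction to $\cG$ is so in every $L^p$, $p<\infty$. By \eqref{eq:segment}, integral Taylor remainders have their usual order in this sense. We also note that $\alpha\to0$ uniformly on $\cG$.

\emph{Case (i).} By \eqref{eq:alpha}, $\alpha=O(\eps^2)$, so $R=1+O(\eps^2)$. Therefore
\[
R\,\delta u=\eps Y_1+\eps^2Y_2+O(\eps^3),\qquad R(\delta u/\eps)^2=Y_1^2+2\eps Y_1Y_2+O(\eps^2).
\]
The odd terms have zero Gaussian average, which gives both estimates.

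\emph{Case (ii).} Now $\alpha=\eps^3\xi+O(\eps^4)$ and $R=1-\alpha/2-|\alpha|/2+O(\eps^6)$. Since $|\xi|Y_1$ is odd in $G$, the expansion of $\cL_hu$ holds with $\mathcal Au=\E_G[4Y_4-2\xi Y_1]$. This is a polynomial in the derivatives of $u$ and $V$, so it belongs to $\cH^\infty$. It is centered because $\cL_hu$ and $\cL u$ are.

By parity and \eqref{eq:gu}, there is a quadratic form $\cE^2$ such that
\[
\E\big[\ind_\cG(1-\alpha/2)(\delta u/\eps)^2\big]=\cE(u)+h\cE^1(u)+h^2\cE^2(u)+O(\eps^5).
\]
For the term containing $|\alpha|$, we use the variables $\bar q=q+z/2$ and $\bar G=z/\eps$. The map $(q,G)\mapsto(\bar q,\bar G)$ is a composition of two shears, so it is injective and preserves the Lebesgue measure. Expanding $\delta u$ and \eqref{eq:A} around the midpoint gives
\[
\delta u/\eps=Y_1(\bar q,\bar G)+O(\eps^2),\qquad \alpha=\eps^3\xi(\bar q,\bar G)+O(\eps^5).
\]
Moreover $V(\bar q)+|\bar G|^2/2-V(q)-|G|^2/2$ is $O(\eps^2)$, since the terms of order $\eps$ cancel, and it tends to $0$ uniformly on $\cG$. Finally, the image of $\cG$ contains $\{V(\bar q)\le H-1,\ |\bar G|\le H-1\}$. Changing variables, we obtain
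\[
\E\big[\ind_\cG|\alpha|(\delta u/\eps)^2\big]=\eps^3\,\E\big[|\xi|Y_1^2\big]+O(\eps^5).
\]
The result follows, as $\eps^3/2=\sqrt2\,h^{3/2}$.

\subsection{Proof of Lemma~\ref{lem:weak}}

Keep $H=\log^2(1/h)$. If $V(q)\le2H$ and $|z|\le\eps$, then $|G|\le2$ and $\alpha\le1$, so that $T(q,q+z)R\ge c\eps^{-n}$. Let $f_\eps$ be the convolution of $f$ with a standard mollifier supported in the ball of radius $\eps$. On $\{V\le2H\}$,
\begin{equation}\label{eq:moll}
|f_\eps-f|^2+\eps^2|\nabla f_\eps|^2\le\frac C{\eps^n}\int_{|z|\le\eps}|f(q+z)-f(q)|^2dz\le C\,\E_G\big[R(\delta f)^2\big].
\end{equation}
Let $\zeta$ be a smooth function of $V/H$ with values in $[0,1]$, equal to $1$ for $V\le H$ and to $0$ for $V\ge2H$. Then $\eps|\nabla\zeta|\le1$. The Poincar\'e inequality for $\zeta f_\eps$ and \eqref{eq:moll} give
\begin{align*}
\Var_\mu f&\le2\|f-\zeta f_\eps\|_2^2+C\big\|\zeta\nabla f_\eps+(f_\eps-f)\nabla\zeta+f\nabla\zeta\big\|_2^2\\
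&\le C\cE_h(f)+C\int f^2\big((1-\zeta)^2+|\nabla\zeta|^2\big)d\mu .
\end{align*}
The weight in the last integral is $O(h^\infty)$ in $L^2(\mu)$, which proves \eqref{eq:wpi}.

We turn to \eqref{eq:resid}. By \eqref{eq:sup}, $S_h(\cL_hu)$ is the supremum of $\langle\cL_hu,f\rangle^2$ over $\cE_h(f)\le1$. We may assume that $0$ is a median of $f$. Let $\tilde f$ be the truncation of $f$ at the levels $\pm s_h^{-1/2}$. Both $\tilde f$ and $f-\tilde f$ are $1$-Lipschitz functions of $f$, so $\cE_h$ is at most $1$ on each. By \eqref{eq:wpi}, $\Var_\mu\tilde f\le C_0+1$. Since $0$ is a median of $\tilde f$, it follows that $\|\tilde f\|_2\le C$. Thus
\[
|\langle\cL_hu,\tilde f\rangle|\le C\|\cL_hu\|_2,\qquad \mu(f\ne\tilde f)\le Cs_h .
\]
The increment $\delta(f-\tilde f)$ vanishes outside the event $\mathcal B$ that $q$ or $q+z$ lies in $\{f\neq\tilde f\}$. By reversibility, $\E[R\ind_{\mathcal B}]\le Cs_h$. Two applications of the Cauchy--Schwarz inequality give
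\[
\langle\cL_hu,f-\tilde f\rangle^2=\cE_h(u,f-\tilde f)^2\le\frac1{2h}\E\big[R(\delta u)^2\ind_{\mathcal B}\big]\le\frac{C\sqrt{s_h}}h\,\E\big[R(\delta u)^4\big]^{1/2}.
\]
The right-hand side is $O(h^\infty)$ by \eqref{eq:rev}.

\subsection{Proof of Theorem~\ref{thm:S}}

\emph{Green--Kubo formula.} Let $\lambda_0=1/(2C_0)$, and let $\Pi$ be the spectral projector of $-\cL_h$ on $[0,\lambda_0]$. Take a centered $f\in L^4(\mu)$. The semigroup $e^{t\cL_h}$ contracts $L^4(\mu)$, so \eqref{eq:wpi} and the Gronwall lemma give
\[
e^{-t/C_0}\|\Pi f\|_2^2\le\|e^{t\cL_h}f\|_2^2\le\big(e^{-2t/C_0}+s_h\big)\|f\|_4^2 .
\]
Choosing $e^{-t/C_0}=\sqrt{s_h}$ shows that $\Pi\psi$ and $\Pi\chi_\psi$ are $O(h^\infty)$ in $L^2(\mu)$.

If $\sigma$ is the spectral measure of $\psi$ for $-\cL_h$, then
\[
S_h^M(\psi)=\int_{[0,2/h]}\frac{1-(1-h\lambda)^M}\lambda\,\sigma(d\lambda).
\]
The interval $[0,\lambda_0]$ contributes at most $Mh\|\Pi\psi\|_2^2=O(h^\infty)$. Take $c_0=2/\lambda_0$. The term containing $(1-h\lambda)^M$ then contributes $O(h^2)$ on $(\lambda_0,1/h]$. On $(1/h,2/h]$ it contributes at most $\min(h\|\psi\|_2^2,h^2\cE_h(\psi))$, which is $O(h)$, and $O(h^2)$ in the case of \eqref{eq:GKS}.

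The remaining term is $S_h(\psi-\Pi\psi)$. Applying \eqref{eq:GKid} with $f=\chi_\psi-\Pi\chi_\psi$, we find
\[
\big|S_h(\psi-\Pi\psi)-2S(\psi)+\cE_h(\chi_\psi)\big|\le\lambda_0^{-1}\|\psi+\cL_h\chi_\psi\|_2^2+O(h^\infty).
\]
Both Green--Kubo estimates now follow from Lemma~\ref{lem:expS}.

\emph{Einstein formula.} The function $F\cdot\nabla V$ is centered and belongs to $\cH^1$. Since $\cL u_F=0$, Lemma~\ref{lem:expS}(i) and \eqref{eq:resid} give $S_h(\cL_hu_F)=O(h)$ and $\cE_h(u_F)=D(F)+O(h)$. The first order bound follows from \eqref{eq:Eid}.

Under (S$_\infty$), let $\phi\in\cH^\infty$ solve $-\cL\phi=\mathcal Au_F$, and take $u=u_F+h\phi$ in \eqref{eq:Eid}. Then $\|\cL_hu\|_2=O(h^{3/2})$, so that
\[
D_h(F)=\cE_h(u_F)+2h\,\cE_h(u_F,\phi)+h^2\cE_h(\phi)+O(h^3).
\]
We expand each term by Lemma~\ref{lem:expS}(ii) and polarization. As $\cE(u_F,\phi)=-\langle\cL u_F,\phi\rangle=0$, this gives \eqref{eq:ES}, with $D^{(2)}(F)=\cE^2(u_F)+2\cE^1(u_F,\phi)+\cE(\phi)$.

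\subsection{Proof of Lemma~\ref{lem:expU}}

Let $\E_q[X]=\E_G[RX]/a(q)$ be the expectation conditioned on acceptance. In this proof and the next, $X=O(\eps^k)$ means that $(\E_q|X|^p)^{1/p}\le C_p\eps^k$ for all $p<\infty$, with $C_p$ depending only on $K$ and $p$. The Leibniz rule gives $[B]_k\le C$ for $k\le3$.

\emph{The law of an accepted Gaussian vector.} The function $R$ is locally Lipschitz, with gradient $-R\ind_{\alpha>0}\nabla\alpha$. For a polynomial $\varphi(G)$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E_q[G_i\varphi]=\E_q[\partial_{G_i}\varphi]-\E_q\big[\varphi\,\ind_{\alpha>0}\,\partial_{G_i}\alpha\big].
\end{equation}
Here $\partial_{G_i}\alpha=\eps\,\partial_{z_i}A$, and \eqref{eq:alpha} shows that
\begin{equation}\label{eq:dzA}
\partial_{z_i}A=\tfrac12\big(\partial_iV(y)-\partial_iV(q)-z\cdot\nabla\partial_iV(y)\big)+\eps^2\partial_iB(y).
\end{equation}
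In particular $|\partial_{z_i}A|\le\sum_j\|\partial_{ij}V\|_\infty|z_j|+C\eps^2$. For even $p$, let $m_p=\max_i(\E_qG_i^p)^{1/p}$, which is finite. Taking $\varphi=G_i^{p-1}$ in \eqref{eq:ibp} and using the H\"older inequality, we get
\[
m_p^2\le p-1+C\eps^2m_p(1+m_p),
\]
with $C$ independent of $p$. For $h\le h^*$ it follows that $G_i=O(1)$ and $z_i=O(\eps)$.

By the Minkowski inequality, any term $D^kf(q+sz)(z^{\otimes k})$ is then $|f|_k\,O(\eps^k)$. We apply this to \eqref{eq:dzA} and to the $q$-derivative of \eqref{eq:A}. Since $\partial_{q_i}\alpha=\partial_{q_i}A-h\sum_j\partial_{ij}V\,\partial_{z_j}A$ at fixed $G$, we obtain
\begin{equation}\label{eq:dA}
\partial_{z_i}A=O(\eps^2),\qquad \partial_{q_i}A=O(\eps^3),\qquad \partial_{q_i}\alpha=\eps^3\partial_{q_i}\xi+O(\eps^4)=O(\eps^3).
\end{equation}
For a monomial $\varphi$, the last term of \eqref{eq:ibp} is thus of order $\eps^3$. By induction on the degree, every polynomial $\varphi$ of degree at most $6$ satisfies
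\begin{equation}\label{eq:poly}
|\E_q\varphi-\E_G\varphi|\le C\eps^3\|\varphi\|_{\rm c},
\end{equation}
where $\|\varphi\|_{\rm c}$ is the sum of the absolute values of its coefficients.

\emph{The law of the starting point.} The function $a$ is positive and Lipschitz. Almost everywhere,
\begin{equation}\label{eq:loga}
\nabla\log a=-\E_q\big[\ind_{\alpha>0}\nabla_q\alpha\big],
\end{equation}
so that $|\partial_i\log a|\le C\eps^3$. For smooth $g$, let $f$ solve $-\cL f=g-\int g\,d\mu$. Then (U$_K$) gives
\begin{equation}\label{eq:pimu}
\Big|\int g\,d\pi-\int g\,d\mu\Big|=\Big|\int\nabla\log a\cdot\nabla f\,d\pi\Big|\le C\eps^3|f|_1\le C\eps^3|g|_1 .
\end{equation}

\emph{Conclusion.} Let $\tn u_4\le1$. Then $\delta u=\eps Y_1+\eps^2Y_2+\eps^3Y_3+O(\eps^4)$, with $\|Y_k\|_{\rm c}\le C$. By \eqref{eq:poly},
\[
\E_q[\delta u]=h\cL u+O(\eps^4),\qquad \E_q\big[(\delta u/\eps)^2\big]=|\nabla u|^2+\eps^2g_u+O(\eps^3).
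\]
The first left-hand side equals $h\cL_hu/a$. The $\pi$-average of the second one equals $\cE_h(u)/\theta$. We conclude with \eqref{eq:gu} and \eqref{eq:pimu}, because $g=|\nabla u|^2+\eps^2g_u$ satisfies $|g|_1\le C$.

\subsection{Proof of Lemma~\ref{lem:gap}}

Since $n\ge1$, we have $h\le h^*$ when $c$ is small. Below, $v$ is a unit vector, so that $\|v\|_{\ell^1}\le\sqrt n$.

\emph{The function $\log a$ varies slowly.} Let $X=v\cdot\nabla_q\xi$, which is odd in $G$. We have
\[
\big(\E_G|\partial_{G_j}\partial_{q_i}\xi|^2\big)^{1/2}\le C\big(|\partial_{ij}V|_2+\|\partial_{ij}B\|_\infty\big).
\]
The right-hand side is a symmetric matrix with bounded row sums, hence with bounded operator norm. The Gaussian Poincar\'e inequality gives $\E_GX^2\le C$. Since $\|X^2\|_{\rm c}\le Cn$, \eqref{eq:poly} yields $\E_qX^2\le C(1+n\eps^3)$. By \eqref{eq:dA} and \eqref{eq:loga},
\[
|\nabla\log a|^2\le C(\eps^6+n\eps^8)=:\eta^2 .
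\]
We choose $c$ so that $8K\eta^2\le1$.

\emph{A Poincar\'e inequality for $\pi$.} Applying (U$_K$) to an eigenfunction shows that the spectral gap of $-\cL$ is at least $1/K$. Given a Lipschitz function $f$, choose $b\in\R$ such that $g=(f-b)\sqrt{a/\theta}$ is centered. Then
\[
\|g\|_2^2\le K\|\nabla g\|_2^2\le2K\int|\nabla f|^2d\pi+\tfrac12K\eta^2\|g\|_2^2 .
\]
As $\Var_\pi f\le\|g\|_2^2$, we get
\begin{equation}\label{eq:PIpi}
\Var_\pi f\le4K\int|\nabla f|^2d\pi .
\end{equation}
For $f=\theta/a$, whose $\pi$-average is $1$, this implies $\Var_\pi f\le4K\eta^2(1+\Var_\pi f)$. Hence $\Var_\pi(\theta/a)\le8K\eta^2$, which is the second claim.

\emph{Transfer to the accepted moves.} We use the kernel of accepted moves as a smoothing operator, a device which also appears in \cite{Transfer}. For bounded periodic $f$, let
\[
\widetilde Pf(q)=\E_q[f(y)]=\frac1{a(q)}\int_{\R^n}T(q,y)R\,f(y)\,dy .
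\]
This function is Lipschitz. Differentiating at fixed $y$ shows that $v\cdot\nabla\widetilde Pf(q)$ is, for almost every $q$, the covariance under $\E_q$ of $\delta f$ and
\[
\Sigma=\eps^{-1}G\cdot v'-\ind_{\alpha>0}\,v\cdot(\nabla_qA-\nabla_zA),\qquad v'=(\mathrm{Id}-h\nabla^2V(q))v .
\]
We have $|v'|\le C$. By \eqref{eq:ibp} and \eqref{eq:dA},
\[
\E_q(G\cdot v')^2\le C+C\sqrt n\,\eps^3\big(\E_q(G\cdot v')^2\big)^{1/2},
\]
so $\E_q(G\cdot v')^2\le C(1+n\eps^6)$. The second term of $\Sigma$ is $\sqrt n\,O(\eps^2)$. Hence
\[
|\nabla\widetilde Pf(q)|^2\le C\eps^{-2}(1+n\eps^6)\,\E_q(\delta f)^2 .
\]
We also have $|f-\widetilde Pf|^2\le\E_q(\delta f)^2$, and $\int\E_q(\delta f)^2d\pi=\eps^2\cE_h(f)/\theta$. Applying \eqref{eq:PIpi} to $\widetilde Pf$ gives
\[
\Var_\pi f\le2\int|f-\widetilde Pf|^2d\pi+2\Var_\pi\widetilde Pf\le C(1+nh^3)\,\frac{\cE_h(f)}\theta .
\]
This extends to $f\in L^2(\mu)$ by density. For centered $r$, the Cauchy--Schwarz inequality gives $\langle r,f\rangle^2\le\theta\,\Var_\pi f\int(r^2/a)\,d\mu$. The first claim now follows from \eqref{eq:sup}.

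\subsection{Proof of Theorem~\ref{thm:U}}

\emph{Green--Kubo formula.} Let $\tn\psi_4\le1$ and $\chi=\chi_\psi$. Then $\tn\chi_4\le K$ and $\|\psi\|_\infty=\|\cL\chi\|_\infty\le C$. Identity \eqref{eq:GKid} with $f=\chi/\theta$ reads
\[
\theta S_h(\psi)=2S(\psi)-\frac{\cE_h(\chi)}\theta+\frac{S_h(r)}\theta,\qquad r=\theta\psi+\cL_h\chi .
\]
By Lemma~\ref{lem:expU}, the first two terms add up to $S(\psi)-h\cE^1(\chi)$ within $Ch^{3/2}$, and $|r/a|\le C|\theta/a-1|+Ch$. By Lemma~\ref{lem:gap},
\[
0\le\frac{S_h(r)}\theta\le C(1+nh^3)\int(r/a)^2d\pi\le C(1+nh^3)(h^2+nh^4).
\]
This proves the first estimate.

\emph{Einstein formula.} Let $\|F\|_{\ell^1}\le1$. Then $\tn{F\cdot\nabla V}_4\le4K$, so $\tn{u_F}_4\le C$. Lemma~\ref{lem:expU} gives $|\cL_hu_F|\le Cha$, and Lemma~\ref{lem:gap} gives
\[
0\le S_h(\cL_hu_F)\le C\theta(1+nh^3)h^2 .
\]
The second estimate follows from \eqref{eq:Eid} and the expansion of $\cE_h(u_F)/\theta$. The last two assertions of the theorem hold because $|\cE^1(u)|\le C\tn u_4^2$ and $nh^5\le ch$.

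\subsection{Proof of Proposition~\ref{prop:LJ}}

(i) Each term of $V$ is bounded below. After adding a constant, $V$ therefore dominates a negative power of each distance at which it is singular. This gives the compactness of the sublevel sets and the bounds on the derivatives.

For the Poincar\'e inequality we use a sum of mutual distances, an idea used for Coulomb systems in \cite{LM}. Let $\omega$ be an even periodic function, equal to $|x|$ near $0$ and smooth elsewhere. Its lift to $\R^d$ is Lipschitz and semiconvex. Set
\[
\Theta=\sum_{i<j}\omega(q_i-q_j)+\gamma\sum_i\omega(q_i),
\]
with $\gamma=N\|\nabla\omega\|_\infty$ if $v_0$ is singular, and $\gamma=0$ otherwise. On $\Omega$, $\nabla\Theta$ is bounded and $\Delta\Theta$ is bounded below.

If $x=q_i-q_j$ is small, semiconvexity gives $x\cdot(\nabla_i\Theta-\nabla_j\Theta)\ge2|x|-C|x|^2$. If $v_0$ is singular and $x=q_i$ is small, then $x\cdot\nabla_i\Theta\ge|x|$. A repulsive function has gradient $-bs|x|^{-s-1}(x/|x|+o(1))$. The contribution of each term of $V$ to $-\nabla V\cdot\nabla\Theta$ is thus bounded below, and tends to $+\infty$ at its singularity. Hence $\cL\Theta$ is bounded below and tends to $+\infty$ with $V$. For $f\in C_c^\infty(\Omega)$,
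\[
\int f^2\cL\Theta\,d\mu=-2\int f\nabla f\cdot\nabla\Theta\,d\mu\le C\|f\|_2\|\nabla f\|_2 .
\]
Together with the Rellich theorem, this shows that $H^1(\mu)$ embeds compactly into $L^2(\mu)$. Since $d\ge2$, the set $\Omega$ is connected, and the Poincar\'e inequality follows.

(ii) Fix a small $\kappa>0$. Let $\mathcal B_h$ be the set of configurations with $\kappa\le h|\nabla V(q)|\le2\kappa$ in which all distances between particles, except $|q_1-q_2|$, and all distances to the origin are at least $10\kappa$. If $s$ is the exponent of $v$, then $|q_1-q_2|$ is of order $h^{1/(s+1)}$ on $\mathcal B_h$. This set has volume at least $ch^{d/(s+1)}$, and $V\le Ch^{-s/(s+1)}$ on it. In particular $\mu(\mathcal B_h)\ge e^{-o(1/h)}$.

Let $q\in\mathcal B_h$ and $|\eps G|\le\kappa/10$. Up to $O(h)$, the drift moves only the first two particles, by opposite vectors. For small $h$, it follows that $\kappa\le|y_1-y_2|\le4\kappa$, while all the other distances remain at least $5\kappa$. Hence $|\nabla V(y)|\le C$ and $|z-h\nabla V(y)|\ge\kappa/2$. Therefore
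\[
R\le\exp\Big(V(q)-\frac{|z-h\nabla V(y)|^2-|\eps G|^2}{4h}\Big)\le e^{-c/h}.
\]
The event $|\eps G|>\kappa/10$ also has probability at most $e^{-c/h}$. Thus $a\le2e^{-c/h}$ on $\mathcal B_h$. By \eqref{eq:sup},
\[
\sum_iS_h(\partial_iV)\ge\frac h2\int_{\mathcal B_h}\frac{|\nabla V|^2}a\,d\mu\ge e^{c/h-o(1/h)},
\]
which gives the claim.

\subsection{Proof of Proposition~\ref{prop:weak}}

(i) Only the estimate on $\cL$ needs a proof. For a tuple $I$ of particle labels, let $D_I$ be the corresponding derivative, and $\|D_If\|$ the sum of the sup norms of its Cartesian components. Then $|f|_m=\sum_{|I|=m}\|D_If\|$. Let $\cL_l=\Delta_l-\nabla U(q_l)\cdot\nabla_l$. Parabolic regularity and exponential ergodicity on $(L\T)^d$ give the standard bounds
\begin{equation}\label{eq:onebody}
\|D_l^ke^{t\cL_l}g\|\le Ce^{-\lambda t}\min\big(\|D_l^kg\|,\ t^{-1/2}\|D_l^{k-1}g\|\big),\qquad1\le k\le4,
\end{equation}
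the other particles being parameters. No lower order derivatives appear on the right, because on a torus they are controlled by the higher ones once the mean is subtracted.

Fix $I$ of length $m\le4$, and let $\Lambda$ be the set of its labels. Let $q^\Lambda$ be obtained from $q$ by setting $q_l=0$ for $l\in\Lambda$. Define
\[
\cL^0=\sum_{l\in\Lambda}\cL_l+\sum_{j\notin\Lambda}\big(\cL_j-(\nabla_jV_{\rm int})(q^\Lambda)\cdot\nabla_j\big).
\]
The second sum generates a Markov semigroup which commutes with $D_l$ and $\cL_l$ for $l\in\Lambda$. Applying \eqref{eq:onebody} to each label of $\Lambda$ in turn gives, for any $l\in\Lambda$,
\[
\|D_Ie^{t\cL^0}g\|\le Ce^{-\lambda t}\min\big(\|D_Ig\|,\ t^{-1/2}\|D_{I\setminus l}\,g\|\big),
\]
where $I\setminus l$ is $I$ with one occurrence of $l$ removed.

Setting the variables in $\Lambda$ to zero one at a time, we write $\cL^0-\cL=\sum_{l\in\Lambda}\sum_jb_{lj}\cdot\nabla_j$. Here $b_{ll}=\nabla_lV_{\rm int}$; for $j\notin\Lambda$, $b_{lj}$ is the change in $\nabla_jV_{\rm int}$ at the step concerning $q_l$; and the other coefficients vanish. For every tuple $J$,
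\[
\|D_Jb_{lj}\|\le C\|D_JD_lD_jV_{\rm int}\|.
\]
Indeed, $D_Jb_{lj}$ is either zero, or an increment of $D_J\nabla_jV_{\rm int}$ in the variable $q_l$, or a restriction of $D_J\nabla_jV_{\rm int}$ with zero mean in $q_l$.

From $D_If=-\int_0^\infty D_Ie^{t\cL^0}\cL^0f\,dt$ and the Leibniz rule, we obtain
\[
\|D_If\|\le C\|D_I\cL f\|+C\sum_{l\in\Lambda}\ \sum_{J\sqcup J'=I\setminus l}\ \sum_j\|D_JD_lD_jV_{\rm int}\|\,\|D_{J'}D_jf\| .
\]
We sum over $I$, first over $l$ and the labels of $J$ at fixed $j$ and $J'$. This gives $|f|_m\le C|\cL f|_m+C\kappa\tn f_m$, with $C$ independent of $N$. Summing over the orders and taking $\kappa$ small proves (i).

(ii) We repeat on the torus the computation of \cite{RR}. The variable $\alpha$ is a sum of $N$ independent copies of $\alpha_1=\eps^3\xi_1+O(\eps^4)$, where $\xi_1$ is the function $\xi$ of one particle and the remainder is taken in every $L^p$. We have $\E\xi_1^2>0$, because $U'''\not\equiv0$. From $\E e^{-\alpha_1}=1$ and $|\alpha_1|\le C(1+|G_1|)$, we get $\E\alpha_1=\E\alpha_1^2/2+O(\eps^9)$. By the Lyapunov central limit theorem, $\alpha$ converges in law to a Gaussian variable with variance $\sigma^2=8\ell^3\E\xi_1^2$ and mean $\sigma^2/2$. Hence $\theta$ tends to a limit in $(0,1)$. Since $\cD>0$ does not depend on $N$ and $Nh^4\to0$, Theorem~\ref{thm:U} gives the result.

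\end{document}
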